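# Byzantine-Resilient Observers That Exchange Only State Estimates: The Instability Margin of Static Filters and Its Removal by a Clock

Claude

*Autonomous unpublished manuscript*

**Abstract.** A directed network of $N$ nodes monitors a linear time-invariant (LTI) system. A fixed, unknown set of nodes is Byzantine, with at most $f$ in the neighborhood of any regular node, and regular nodes transmit only their state estimates. We determine what such a network can track.

We first study a scalar mode under *static filters*: memoryless, time-invariant, monotone and affine-equivariant rules such as the median and the trimmed mean. Each network has an *instability margin*, and an unstable mode can be tracked exactly when its modulus is below it. We characterize the margin and construct filters that reach every modulus below it. The margin is either at most $2$ or infinite, and finite margins are dense in $[1,2]$.

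We then show that a common clock removes the margin. For arbitrary system and measurement matrices, we give a condition that is necessary for every estimate-exchanging observer that attacks cannot move from rest, whatever its memory. The same condition suffices for a memoryless periodic observer that converges exponentially and is robust to noise. This design is centralized, and its period can be exponential in $N$. If the unstable eigenvalues have geometric multiplicity one, period $2N$ suffices and the topology need not be known.

Finally, for a scalar mode, fixed $f$, and Erdős–Rényi graphs in a stated density range, the latter observer needs at most a constant factor more randomly placed sensors than any algorithm.

## 1 Introduction

In the simplest distributed observer, each node keeps an estimate of the state, sends it to its neighbors, and corrects it using what it measures and receives. Mitra and Sundaram [1] made this architecture resilient to Byzantine nodes. Their algorithm, LFRE, builds an acyclic subgraph for each unstable mode and discards extreme values along it. It requires strong $(2f+1)$-robustness with respect to the nodes that detect the mode. Their guarantee assumes strong $(3f+1)$-robustness if the construction of the subgraph is also attacked.

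That work leaves a gap between its necessary and sufficient conditions. In particular, it does not say whether strong robustness is a cost of exchanging only estimates, of filtering them by a fixed rule, or of the particular algorithm. We separate these three possibilities and characterize the first two exactly.

**Related Work:** Further sufficient conditions for Byzantine-resilient estimation appear in [2–5]; see the survey [6]. Decentralized tracking under corrupted measurements is treated in [7]. Exact conditions are known for iterative resilient consensus [8,9], where there are no unstable dynamics to outrun.

The closest exact results concern broadcasting a fixed message by certified propagation [10,11]. For a scalar system our graph condition is theirs, with the sensors as the origin, and our necessity argument follows [9,11]. Those algorithms commit once to an exact value. An observer must instead recover from wrong estimates and tolerate persistent noise.

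We also borrow the following ideas:

- max–min combinations of estimators indexed by attack hypotheses [12];
- the Collatz–Wielandt construction for monotone homogeneous maps [13];
- pairwise intersecting quorums [14];
- alternating minimum and maximum phases, used for crash-tolerant consensus [15];
- corrections confined to the locally undetectable subspace [16];
- clipping around a node's own value [17].

Time-varying gains are known to overcome limits of time-invariant decentralized control [18], and scalar-gain estimators have a finite tracking capacity even without attacks [19]. The margin found here is caused by the adversary.

**Contributions:** Our contributions are threefold.

First, for a scalar mode, we characterize the eigenvalues that static filters can track on a given network (Theorem 2). If they can track one eigenvalue of modulus at least $2$, then a single choice of filters tracks every eigenvalue in finite time (Theorem 3). The constant $2$ is best possible.

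Second, for arbitrary LTI systems, we give a necessary and sufficient condition for an estimate-exchanging observer that attacks cannot move from rest (Theorem 5). Given a clock, no memory beyond the estimate is needed. The main new device is that nodes disagree on purpose, which relaxes the clipping at their neighbors.

Third, for a scalar mode on a range of random graphs, we show that this architecture is optimal in the number of sensors up to a constant factor (Theorem 6). Strong robustness loses a power of the average degree.

**Notation:** The graph $\mathcal G=(\mathcal V,\mathcal E)$ has $N$ nodes and no self-loops. An edge $(j,i)$ lets $j$ transmit to $i$, and $\mathcal N_i=\{j:(j,i)\in\mathcal E\}$ is the set of neighbors of $i$. The matrix $C_Y$ stacks the $C_i$ with $i\in Y$. An eigenvalue is unstable if its modulus is at least one. Norms are Euclidean unless marked. We write $\mathbf 1$ for the all-ones vector and $\mathbf 1_P$ for the indicator of $P$.

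## 2 System and Attack Model

**System Model:** The state $x[k]\in\mathbb R^n$ and the measurements obey
$$x[k+1]=Ax[k]+w[k],\qquad y_i[k]=C_ix[k]+v_i[k].$$
Transmissions may also be perturbed additively. All noise terms have norm at most $\delta$, which the nodes do not know.

An *estimate-exchanging observer* is a deterministic algorithm in which node $i$ transmits only $\hat x_i[k]$ at time $k$. It computes $\hat x_i[k+1]$ from its initial estimate and everything it has measured and received so far. Its rules may depend on the whole model. It is *memoryless* if $\hat x_i[k+1]$ depends only on $k$, $\hat x_i[k]$, $y_i[k]$ and the values received at time $k$.

**Adversary Model:** A set $B$ is *$f$-local* if $|\mathcal N_i\cap B|\le f$ for all $i\notin B$. Fix a family $\mathfrak F$ of $f$-local sets that contains every set of at most $f$ nodes. This covers both the $f$-local and the $f$-total models of [1].

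One unknown member of $\mathfrak F$ is adversarial throughout an execution. Its nodes know everything and may send arbitrary, different vectors on different edges. The other nodes form the regular set $R$. Put $e_i=\hat x_i-x$ and $E[k]=\max_{i\in R}\|e_i[k]\|$.

**Problem 1.** Find an estimate-exchanging observer with the following properties when $\delta=0$.

- **(P1)** $E[k]\to0$ for all initial states, initial estimates and attacks.
- **(P2)** If the initial state and estimates are zero, then $E[k]=0$ for all $k$, under every attack.

Property (P2) follows from Lyapunov stability of the error, uniformly over attacks. It prevents nodes from simply using their estimates to relay arbitrary data.

We call an observer *robust* if there are $c>0$ and $\sigma\in(0,1)$ such that, in every execution,
$$E[k]\le c\,\sigma^kE[0]+c\,\delta. \tag{1}$$
A robust observer solves Problem 1.

## 3 A Fundamental Limitation of Exchanging Estimates

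**Definition 1 (Echo set).** A nonempty set $Y\subseteq\mathcal V$ is an *echo set* if some $B\in\mathfrak F$ disjoint from $Y$ satisfies
$$|\mathcal N_i\setminus(Y\cup B)|\le f\qquad\text{for all } i\in Y.$$

If $B$ repeats the common opinion of $Y$, each member of $Y$ hears at most $f$ dissenting neighbors.

**Theorem 1.** *If Problem 1 has a solution, then $(A,C_Y)$ is detectable for every echo set $Y$.*

*Proof.* Suppose $Y$ and $B$ are as in Definition 1 and $(A,C_Y)$ is not detectable. Choose $x[0]$ with $C_YA^kx[0]=0$ for all $k$ and $A^kx[0]\not\to0$. Start all estimates at zero, and let $B$ be adversarial and send zeros.

Assume the estimates in $Y$ are zero up to time $k$. A node $i\in Y$ has then measured only zeros. It has received nonzero values only from $P=\mathcal N_i\setminus(Y\cup B)$, and $P\in\mathfrak F$.

By (P2), the same history occurs at $i$ when the state is zero and $P$ is adversarial and replays those values. Applying (P2) to that execution gives $\hat x_i[k+1]=0$. Thus the estimates in $Y$ stay zero, contradicting (P1). ∎

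We will use the following description of the condition.

**Lemma 1.** *Suppose $S$ meets every echo set. Then every node outside $S$ has at least $2f+1$ neighbors. Moreover, for $B\in\mathfrak F$ and $R=\mathcal V\setminus B$, the sets*
$$Z_0=S\cap R,\qquad Z_{t+1}=Z_0\cup\{i\in R:|\mathcal N_i\cap Z_t|\ge f+1\}$$
*increase to $Z_N=R$.*

*Proof.* A node with at most $2f$ neighbors is an echo set by itself. The sets $Z_t$ increase by induction and are stationary from $t=N$. If $R\setminus Z_N$ were nonempty, it would be an echo set disjoint from $S$. ∎

## 4 Static Filters and the Instability Margin

In this section $\delta=0$ and $x[k+1]=ax[k]$ is scalar, with $|a|\ge1$. Nodes in a *source set* $S$ measure $x$ and set $\hat x_i[k+1]=ay_i[k]$. Every other node measures nothing and uses
$$\hat x_i[k+1]=a\,\phi_i(\xi),$$
where $\xi$ lists its own estimate and the values received at time $k$.

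**Definition 2 (Static filter).** The map $\phi_i$ is a *static filter* if it is nondecreasing in each argument and
$$\phi_i(\alpha\xi+\beta\mathbf 1)=\alpha\phi_i(\xi)+\beta\qquad\text{for all }\alpha,\beta\in\mathbb R.$$
A collection of static filters *tracks* $a$ if (P1) holds.

This class includes convex combinations, medians, trimmed means, their compositions, and the LFRE rule with equal weights. Each node may use a different filter, designed with full knowledge of the network.

### 4.1 The margin

**Definition 3 (Instability margin).** A *$\rho$-weighting* assigns to each $B\in\mathfrak F$ numbers $w^B_j$, $j\notin B$, that are zero at sources and positive elsewhere. They must satisfy
$$\rho\min_{j\in\mathcal N_i\setminus(B\cup B')}\big(sw_j^B+(1-s)w_j^{B'}\big)\le sw_i^B+(1-s)w_i^{B'} \tag{2}$$
for all $B,B'\in\mathfrak F$, all $i\notin S\cup B\cup B'$ and all $s\in[0,1]$. An empty minimum is $+\infty$.

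The *instability margin* $\rho^*$ is the supremum of the $\rho>0$ that admit a weighting, or $0$ if there are none.

The vector $w^B$ describes the shape of the error when $B$ attacks. Inequality (2) asks that any two such shapes can be contracted by one decision at node $i$.

**Theorem 2.** *Let $|a|\ge1$. Static filters that track $a$ exist if and only if $|a|<\rho^*$.*

*Proof.* Necessity is proved in Appendix A. For sufficiency, take a $\rho$-weighting with $\rho>|a|$, and fix $i\notin S$. Below, $B$ and $B'$ range over the members of $\mathfrak F$ that do not contain $i$.

By (2) and the minimax theorem, there is a probability vector $p^{BB'}$ on $\mathcal N_i\setminus(B\cup B')$ with
$$\rho\,p^{BB'}\!\cdot w^B\le w^B_i,\qquad \rho\,p^{BB'}\!\cdot w^{B'}\le w^{B'}_i.$$
Choose these vectors so that $p^{BB'}=p^{B'B}$, and set
$$\phi_i(\xi)=\tfrac12\Big(\min_B\max_{B'}p^{BB'}\!\cdot\xi+\max_B\min_{B'}p^{BB'}\!\cdot\xi\Big). \tag{3}$$
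This is a static filter. By the symmetry of $p$, for every fixed $B$ both terms in parentheses lie in
$$\Big[\min_{B'}p^{BB'}\!\cdot\xi,\ \max_{B'}p^{BB'}\!\cdot\xi\Big]. \tag{4}$$

Let $B$ be the adversarial set, and suppose $|e_j[k]|\le\eta w_j^B$ for all $j\notin B$. Such an $\eta$ exists at $k=1$, when the source errors vanish. Every point of (4) is within $\eta w_i^B/\rho$ of $x[k]$. Hence
$$|e_i[k+1]|\le(|a|/\rho)\,\eta w_i^B,$$
and the errors decay geometrically. ∎

The filters (3) ignore the node's own estimate. By (4), their output lies in the range of the inputs outside any admissible $B$. In particular, they satisfy (P2).

### 4.2 The gap between two and infinity

LFRE uses one acyclic subgraph against all adversarial sets. The following notion allows a different one for each.

**Definition 4 (Intersecting DAG family).** For each $B\in\mathfrak F$ and $i\notin S\cup B$, choose a parent set $P_i^B\subseteq\mathcal N_i\setminus B$. These sets form an *intersecting DAG family* if

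1. for each $B$, the edges $(j,i)$ with $j\in P_i^B$ contain no directed cycle, and
2. $P_i^B\cap P_i^{B'}\ne\emptyset$ whenever both sets are defined, including when $B=B'$.

**Theorem 3.** *We have $\rho^*>1$ if and only if $S$ meets every echo set. Moreover, the following are equivalent.*

1. *Static filters track some $a$ with $|a|\ge2$.*
2. *An intersecting DAG family exists.*
3. *One collection of static filters gives $E[k]=0$ for all $k\ge N$, for every $a$.*
4. *$\rho^*=\infty$.*

*In particular, $\rho^*\in[0,2]\cup\{\infty\}$.*

*Proof.* If $\rho^*>1$, the filters (3) solve Problem 1 for $a=1$. Theorem 1 then shows that $S$ meets every echo set.

Conversely, suppose $S$ meets every echo set. Let $a=1$, and let each non-source average the $(f+1)$-th smallest and $(f+1)$-th largest received values. By Lemma 1, both lie in the range of the regular values, so $E$ does not increase. For $k\ge1$, induction on $t$ gives
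$$|e_i[k+t]|\le(1-2^{-t})E[k]\qquad(i\in Z_t).$$
Indeed, $f+1$ neighbors in $Z_t$ bound the lower order statistic from above and the upper one from below. Since $Z_N=R$, these filters track $1$, and Theorem 2 gives $\rho^*>1$.

(1)⇒(2). By Theorem 2 there is a $\rho$-weighting with $\rho>2$. Put
$$P_i^B=\{j\in\mathcal N_i\setminus B:\ w_j^B<w_i^B\}.$$
These edges are acyclic for each $B$. Given $B$ and $B'$, choose $s\in(0,1)$ with $sw_i^B=(1-s)w_i^{B'}=:b$. By (2), some $j\in\mathcal N_i\setminus(B\cup B')$ has
$$sw_j^B+(1-s)w_j^{B'}\le 2b/\rho<b.$$
Both summands are then less than $b$, so $j\in P_i^B\cap P_i^{B'}$.

(2)⇒(3). Use the static filter
$$\phi_i(\xi)=\tfrac12\Big(\min_B\max_{j\in P_i^B}\xi_j+\max_B\min_{j\in P_i^B}\xi_j\Big).$$
Because parent sets intersect, its output lies in the range of $\{\xi_j:j\in P_i^B\}$ for every $B$. Take $B$ to be the adversarial set. A node is then exact one step after its parents are, and sources are exact from time $1$. Induction along the acyclic graph gives the claim.

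(3)⇒(4) and (4)⇒(1) follow from Theorem 2. ∎

When $f=0$, a spanning forest rooted in $S$ is an intersecting DAG family. A finite margin above $1$ therefore requires an adversary. One adversarial neighbor per node is enough.

**Proposition 1.** *Let $\mathfrak F$ consist of all $1$-local sets. For all integers $1\le q<m$, some network has $\rho^*=2^{q/m}$.*

*Proof.* Arrange $m$ layers of non-source nodes in a ring. Let $q$ layers have two nodes and the others one. Each node listens to the whole preceding layer and to two sources of its own. The sources attached to a layer all listen to one another.

*Lower bound.* Let each node take the median of three values: its two source values and the mean of the preceding layer. If both its sources are regular, its error is zero from time $2$.

Otherwise, for a regular node, the other source and the preceding layer are regular. The error of the median is then no larger in modulus than the mean error of that layer.

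If that layer has two nodes, at most one of its four sources is adversarial. Two adversarial sources would force all four to be adversarial by $1$-locality, and the two nodes could not then be regular. So at most one of the two errors is nonzero, and the mean halves it.

One circuit of the ring thus multiplies the largest error in a layer by at most $|a|^m2^{-q}$. Hence $\rho^*\ge2^{q/m}$.

*Upper bound.* Let $1\le a<\rho^*$ and use the filters (3). Consider a node $i$ with sources $z,z'$.

If it has two predecessors $j,j'$, equivariance gives
$$\phi_i(\mathbf 1_{\{z,j\}})+\phi_i(\mathbf 1_{\{z',j'\}})=1.$$
Select a source–predecessor pair whose term is at least $1/2$. If it has one predecessor $j$, then $\phi_i(\mathbf 1_{\{z,j\}})=1$ by (4) with $B=\{z'\}$. Select $(z,j)$.

Starting in a one-node layer, follow the selected predecessors around the ring. This gives a cycle with one node per layer. Its selected sources form a $1$-local set. Let each of them report the current estimate of the corresponding selected predecessor.

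Start with $x=0$, source estimates $0$ and all other estimates $1$. Errors stay nonnegative. By monotonicity, errors on the cycle are multiplied by at least $a^m2^{-q}$ every $m$ steps. Convergence forces $a<2^{q/m}$. ∎

## 5 Periodic Observers

The networks of Proposition 1 satisfy the condition of Theorem 1, yet static filters can fail on them for eigenvalues arbitrarily close to $1$. We now show that periodic rules need only that condition. From here on, $A$ and the $C_i$ are arbitrary.

### 5.1 Preliminaries

Let $X$ be the unstable invariant subspace of $A$, and let $\Pi$ project onto it along the stable one. The map $M=A|_X$ is invertible. Define
$$U_i=\{\xi\in X:C_iA^k\xi=0\text{ for all }k\ge0\}.$$
Then $MU_i=U_i$, and $(A,C_Y)$ is detectable if and only if $\bigcap_{i\in Y}U_i=\{0\}$.

The pair induced by $(A,C_i)$ on $\mathbb R^n/U_i$ is detectable. Choose $L_i$ so that $A-L_iC_i$ is Schur stable on this quotient. With period $T$ and $t=k\bmod T$, our observers have the form
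$$\hat x_i[k+1]=A\hat x_i[k]+L_i\big(y_i[k]-C_i\hat x_i[k]\big)+M^{t+1}u_i. \tag{5}$$
The correction $u_i\in U_i$ depends only on $t$ and the differences
$$d_{ij}=M^{-t}\Pi\big(\hat x_j[k]-\hat x_i[k]\big),\qquad j\in\mathcal N_i,$$
where $\hat x_j[k]$ is the value received from $j$.

Call a period *nominal* if there is no noise and $e_i\in U_i$ for all regular $i$ at its start. The innovations then vanish, and the vectors $\varepsilon_i=M^{-t}e_i$ satisfy
$$\varepsilon_i\in U_i,\qquad \varepsilon_i[t+1]=\varepsilon_i[t]+u_i,\qquad d_{ij}=\varepsilon_j-\varepsilon_i\quad(i,j\in R). \tag{6}$$

**Lemma 2.** *The observer (5) is robust if the following hold for every adversarial set.*

1. *Each $u_i$ is a globally Lipschitz function of the $d_{ij}$.*
2. *For a constant $c_0$, $\|u_i\|\le c_0\max_{j\in\mathcal N_i\cap R}\|d_{ij}\|$ for all $i\in R$, where an empty maximum is zero.*
3. *Every nominal period ends with all regular errors zero.*

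*Proof.* Write $e_i=g_i+h_i$ with $g_i\in U_i$ and $h_i\perp U_i$. The correction lies in $U_i$, so $h_i$ follows the stable quotient dynamics driven only by noise. Thus $h_i$ satisfies a bound of the form (1).

By condition 1, the $g_i$ obey the nominal error recursion up to a perturbation of size $O(\max_{j\in R}\|h_j\|+\delta)$. The constant does not depend on the adversarial values.

For $k\ge T$, let $k_0$ be the multiple of $T$ in $(k-2T,k-T]$. Run the nominal recursion from $g[k_0]$, giving the adversarial messages the same offsets from the true state. This run is zero at time $k_0+T$ by condition 3, and stays zero by condition 2. Lipschitz continuity over fewer than $2T$ steps gives
$$\|g_i[k]\|=O\Big(\delta+\max_{j\in R,\ k_0\le k'<k}\|h_j[k']\|\Big).$$

For $k<T$, condition 2 gives $E[k]=O(E[0]+\delta)$. Together these bounds prove (1). ∎

### 5.2 Alternating order statistics

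Suppose every unstable eigenvalue has geometric multiplicity one. Within each real primary component of $M$, the invariant subspaces then form a chain. Each $U_i$ is the direct sum of its intersections with these components. Hence there is a basis $(b_m)$ of $X$, depending only on $A$, such that each $U_i$ is spanned by basis vectors.

Take $T=2N$. If $b_m\notin U_i$, set the $m$-th coordinate of $u_i$ to zero. Otherwise, sort the $m$-th coordinates of the $d_{ij}$ and use

- the $(f+1)$-th smallest when $0\le t<N$;
- the $(f+1)$-th largest when $N\le t<2N$.

**Theorem 4.** *If the unstable eigenvalues have geometric multiplicity one and $(A,C_Y)$ is detectable for every echo set $Y$, this observer is robust.*

*Proof.* Fix a coordinate $m$ and put $S=\{i:b_m\notin U_i\}$. By hypothesis, $S$ meets every echo set. Nodes outside $S$ have at least $2f+1$ neighbors, so both order statistics lie in the range of the regular inputs. Conditions 1 and 2 of Lemma 2 follow.

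In a nominal period, let $z_i$ be the $m$-th coordinate of $\varepsilon_i$. It is zero on $S\cap R$. At other regular nodes it is replaced at each step by the chosen order statistic of the neighbors' values. Let $Z_t$ be as in Lemma 1.

In the first half of the period, $f+1$ nonpositive inputs give a nonpositive output. By induction, $z_i[t]\le0$ on $Z_t$. All regular values are therefore nonpositive at time $N$.

They remain nonpositive in the second half, since at most $f$ inputs can be positive. Now $f+1$ nonnegative inputs give a nonnegative output, so $z_i[N+t]\ge0$ on $Z_t$. All regular values are zero at time $2N$, which is condition 3. ∎

A node needs only $A$, its own $C_i$, $f$, the clock and a common upper bound on $N$. No subgraph is constructed, so there is no construction phase to attack.

### 5.3 Arbitrary systems

With repeated eigenvalues, a linear functional of the state may be known to just one node. Another node cannot safely move far on the word of one neighbor. It can safely move by a multiple of
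$$r_i=\text{the }(f+1)\text{-th largest of }\|d_{ij}\|,\ j\in\mathcal N_i,$$
because $r_i$ is at most the distance to some regular neighbor. We set $r_i=0$ if $|\mathcal N_i|\le f$.

The difficulty is that $r_i$ can be small while the error is large. We make the other nodes scatter until $r_i$ permits the required move.

Assume $(A,C_Y)$ is detectable for every echo set. By equivalence of norms, there is $\gamma\ge1$ such that
$$\|\xi\|\le\gamma\max_{j\in Y}\operatorname{dist}(\xi,U_j) \tag{7}$$
for all $\xi\in X$ and all echo sets $Y$.

The period consists of one phase for each $B\in\mathfrak F$. Each phase is computed offline as follows.

**Algorithm 1 (Phase for $B$).** Set $W_j=U_j$ for $j\notin B$. While some edge $(p,i)$ with $p,i\notin B$ has $W_i\not\subseteq W_p$, append the following *transfer*.

1. Choose a unit vector $\nu\in W_i\setminus W_p$ and a linear functional $\ell$ on $X$ with $\ell(W_p)=0$ and $\ell(\nu)=1$. Put $K=8\gamma N\|\ell\|$.
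2. For $j\notin B\cup\{i\}$, choose a unit vector $\nu_j\in W_j$, or $\nu_j=0$ if $W_j=\{0\}$. For $j\in B$, put $\nu_j=0$.
3. For $N$ consecutive steps, use
$$u_i=\operatorname{median}\{-Kr_i,\ \ell(d_{ip}),\ Kr_i\}\,\nu,\qquad u_j=Kr_j\nu_j\quad(j\ne i).$$
4. Replace $W_i$ by $W_i\cap\ker\ell$.

Each transfer lowers $\sum_j\dim W_j$ by one, so a phase contains at most $nN$ transfers.

**Lemma 3.** *In a nominal period, let $B$ be the adversarial set and consider a transfer in the phase for $B$. If $\varepsilon_j\in W_j$ for all $j\notin B$ at its start, the same holds at its end with the updated $W_i$.*

*Proof.* Each regular node moves within its subspace $W_j$. In particular, $\ell(\varepsilon_p)=0$ throughout. With $\mu_t=|\ell(\varepsilon_i[t])|$, we therefore have
$$\mu_{t+1}=\max\{\mu_t-Kr_i,0\}.$$
We must show that $\mu_t$ reaches zero within $N$ steps.

The point $\varepsilon^*=\varepsilon_i-\ell(\varepsilon_i)\nu$ is constant, and $\|\varepsilon_i[t]-\varepsilon^*\|=\mu_t$. Let $D_t$ be the closed ball of radius $2\mu_t$ about $\varepsilon^*$. These balls are nested and decreasing.

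*Claim.* If $\mu_{t+1}>0$, some regular $j\ne i$ has $\varepsilon_j[t]\in D_t$ and $\varepsilon_j[t+1]\notin D_t$.

Suppose not, and write $\mu=\mu_t$. Call an edge between regular nodes *short* if their vectors $\varepsilon$ differ by at most $4\mu/K$ at time $t$. Let $Y$ consist of $i$ and all nodes with a directed path of short edges to $i$. For $j\in Y$,
$$\|\varepsilon_j-\varepsilon_i\|\le\frac{4N\mu}{K}=\frac{\mu}{2\gamma\|\ell\|},\qquad\text{whereas}\qquad\|\varepsilon_i\|\ge\frac{\mu}{\|\ell\|}. \tag{8}$$

Since $\gamma\ge1$ and $\|\ell\|\ge1$, each such $\varepsilon_j$ is nonzero and lies in $D_t$. For $j\in Y\setminus\{i\}$, the vector $\nu_j$ is therefore a unit vector. Node $j$ moves a distance $Kr_j$ without leaving $D_t$, so $Kr_j\le4\mu$. Also $Kr_i<\mu$, because $\mu_{t+1}>0$.

Thus every $j\in Y$ has at most $f$ neighbors $l$ with $\|d_{jl}\|>4\mu/K$. These include all its regular neighbors outside $Y$. Hence $Y$ is an echo set.

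Since $\varepsilon_j\in U_j$, inequality (7) and the first bound in (8) give $\|\varepsilon_i\|\le\mu/(2\|\ell\|)$. This contradicts the second bound in (8) and proves the claim.

Each node $j\ne i$ moves in one direction along a fixed ray. After leaving the convex set $D_t$, it cannot return to $D_t$ or enter a later ball. It can therefore serve in the claim only once. There are at most $N-1$ such nodes, so $\mu$ vanishes within $N$ steps. ∎

**Theorem 5.** *For arbitrary $A$, $C_1,\dots,C_N$ and $\mathcal G$, and $\mathfrak F$ as in Section 2, the following are equivalent.*

1. *Problem 1 has a solution.*
2. *$(A,C_Y)$ is detectable for every echo set $Y$.*
3. *There is a robust, memoryless, globally Lipschitz observer of the form (5), with period at most $nN^2|\mathfrak F|$.*

*Proof.* Theorem 1 gives (1)⇒(2), and (3)⇒(1) is immediate.

Assume (2) and concatenate the phases of Algorithm 1. If all are empty, use $T=1$ and $u_i=0$. Norms, order statistics and medians are globally Lipschitz, and $\|u_j\|\le Kr_j$. This verifies conditions 1 and 2 of Lemma 2.

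Consider a nominal period with adversarial set $B$. Earlier phases keep $\varepsilon_j\in U_j$. By Lemma 3, the phase for $B$ ends with $\varepsilon_j\in W_j$ for all regular $j$. At that point $W_i\subseteq W_p$ along every edge $(p,i)$ between regular nodes.

Fix $i\in R$, and let $Y$ consist of $i$ and all regular nodes with a path to $i$ avoiding $B$. No regular node outside $Y$ transmits into $Y$, so $Y$ is an echo set. Consequently
$$W_i\subseteq\bigcap_{j\in Y}U_j=\{0\}.$$

All regular errors are now zero. Then $r_j=0$ at every regular node, and the remaining phases make no corrections. Lemma 2 applies. ∎

**Remark 1.** Theorem 5 is an existence result. Its schedule uses the whole model, $|\mathfrak F|$ can be exponential in $N$, and the constant in (1) can be very large. Even centralized secure state reconstruction is NP-hard in general [20]. Where Theorem 4 applies, its observer is much simpler.

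## 6 Feasible Graph Topologies

We return to a scalar unstable mode with source set $S$. Following [1], $\mathcal G$ is *strongly $r$-robust* with respect to $S$ if every nonempty set disjoint from $S$ contains a node with at least $r$ neighbors outside that set.

**Proposition 2.** *Each of the following conditions implies the next, and neither implication can be reversed.*

1. *$\mathcal G$ is strongly $(2f+1)$-robust with respect to $S$.*
2. *$\rho^*=\infty$.*
3. *$S$ meets every echo set.*

*Proof.* Under (1), the nodes can be ordered, sources first, so that each non-source has $2f+1$ earlier neighbors. Deleting $B$ from these neighbors gives an intersecting DAG family. Theorem 3 then gives both implications. Proposition 1 shows that the second is strict.

For the first, take $f=1$, $S=\{1,2,3\}$, and
$$\mathcal N_4=\{1,2,5\},\qquad\mathcal N_5=\{2,3,6\},\qquad\mathcal N_6=\{3,1,4\}.$$
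The set $\{4,5,6\}$ violates strong $3$-robustness.

Suppose an echo set $Y$, with associated set $B$, misses $S$. Each member must have exactly one of its two sources in $B$ and its third neighbor in $Y$. Thus $Y=\{4,5,6\}$, and $B$ contains exactly one element of each pair in $S$. This is impossible.

Lemma 1 now gives, for each $B$, acyclic parent sets of size at least two. Any two such subsets of a three-element neighborhood intersect, so $\rho^*=\infty$. ∎

The difference between conditions (1) and (3) is substantial on random networks. Let $\mathcal G$ be the undirected Erdős–Rényi graph with edge probability $p$, with $S$ chosen independently of the edges. "With high probability" means with probability tending to one as $N\to\infty$.

**Theorem 6.** *Fix $f\ge1$ and let $\mathfrak F$ consist of all $f$-local sets. Suppose $(\log N)/N\ll p\ll N^{-1/(f+1)}$, and put*
$$\tau=p^{-1}(Np)^{-1/f}.$$
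*There are constants $c_-,c_+>0$, depending only on $f$, such that each of the following holds with high probability.*

1. *If $|S|\ge c_+\tau$, the observer of Theorem 4 is robust for every unstable scalar mode.*
2. *If $|S|\le c_-\tau$, no algorithm achieves (P1), whatever it transmits.*
3. *If $|S|\le c_-\tau(Np)^{1/(2f)}$, the graph is not strongly $(2f+1)$-robust with respect to $S$.*

The proof is in Appendix B.

## 7 Conclusions

We characterized when a Byzantine network can estimate an LTI system by exchanging only estimates, subject to attacks being unable to move it from rest. A clock and one state vector per node attain this limit. For scalar modes, static filters face an additional instability margin, which is either at most $2$ or infinite.

We do not know whether non-monotone time-invariant rules can always remove the margin. We also do not know how far the period in Theorem 5 can be reduced for systems of fixed dimension.

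## Appendix A: Necessity in Theorem 2

Suppose static filters track $a$. By equivariance, the errors obey the same recursion as the estimates. Replacing $e[k]$ by $(-1)^ke[k]$ if necessary, assume $a\ge1$. Monotonicity and translation equivariance make each $\phi_i$ nonexpansive in the maximum norm.

**The worst-case map.** Fix $B\in\mathfrak F$. Let $e$ be an error vector on the regular non-sources, extended by zero on the regular sources. Define $H_i^B(e)$ as the supremum of $\phi_i$ over the inputs from $B$.

If this supremum were infinite for one $e$, nonexpansiveness would make it infinite for all $e$. The adversary could then keep $e_i\ge1$. So $H=H^B$ is finite. It is monotone, positively homogeneous and nonexpansive, with $H(0)=0$.

Start from $e[0]=\mathbf 1$. By sending sufficiently large positive offsets, the adversary keeps all errors nonnegative and ensures
$$e[k+1]\ge(1-2^{-k-2})\,aH(e[k]).$$
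Hence $e[k]\ge\frac12(aH)^k(\mathbf 1)$, where the power denotes iteration. Tracking implies $(aH)^k(\mathbf 1)\to0$.

**Weights.** Choose $m\ge1$ such that every coordinate of $(aH)^m(\mathbf 1)$ is less than one. By continuity, there are $\rho>a$ and $\eta>0$ for which
$$F(e)=\rho H(e)+\eta\|e\|_\infty\mathbf 1$$
satisfies $F^m(\mathbf 1)\le\mathbf 1$. The map $F$ is monotone on nonnegative vectors. The coordinatewise minimum $w^B=\min_{0\le t<m}F^t(\mathbf 1)$ is positive, and
$$\rho H(w^B)\le F(w^B)\le\min_{1\le t\le m}F^t(\mathbf 1)\le w^B.$$
Since $\mathfrak F$ is finite, one $\rho>a$ serves for all $B$.

**The pair inequality.** Fix $i,B,B',s$ as in Definition 3. Put $z=sw^B$ and $z'=(1-s)w^{B'}$, and let
$$b=\min\{z_j+z'_j:\ j\in(\mathcal N_i\cup\{i\})\setminus(B\cup B')\}.$$
By the definition of $b$, there is an input vector $\xi$ with $\xi_j\le z_j$ for $j\notin B$ and $b-\xi_j\le z'_j$ for $j\notin B'$. Therefore
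$$\phi_i(\xi)\le H_i^B(z)\le z_i/\rho,\qquad b-\phi_i(\xi)=\phi_i(b\mathbf 1-\xi)\le z'_i/\rho.$$
Adding gives $\rho b\le z_i+z'_i$. Since $\rho>1$ and $z_i+z'_i>0$, the minimum defining $b$ is not attained at $j=i$. This is (2), so $\rho^*\ge\rho>a$. ∎

## Appendix B: Proof of Theorem 6

**Statements 2 and 3.** In bootstrap percolation with threshold $r$, a node becomes active once $r$ of its neighbors are active. We use the following consequence of [21, Theorem 3.1]. Let $r\ge2$ be fixed and $N^{-1}\ll p\ll N^{-1/r}$. A prescribed initial set of size at most
$$\tfrac12\Big(1-\frac1r\Big)\Big(\frac{(r-1)!}{Np^r}\Big)^{1/(r-1)}$$
activates only $o(N)$ nodes with high probability.

For $r=f+1$, the final active set is $f$-local and contains $S$. If it is adversarial, regular nodes exist but none of them measures the state. This proves statement 2. For $r=2f+1$, the complement of the final active set violates strong robustness, which proves statement 3.

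**Statement 1.** By Theorem 4, it suffices to show that $S$ meets every echo set. We may assume $|S|=s_0=\lceil c_+\tau\rceil$. Note that $s_0\to\infty$ and $s_0p\to0$.

Put $r=f+1$ and $s_t=2^ts_0$, and let $t_*$ be the first index with $s_tp>1$. For large $N$, choose disjoint sets outside $S$ with
$$|V_t|=\lceil N2^{-t-2}\rceil\quad(1\le t\le t_*),\qquad |V_{t_*+1}|=\lceil N/2\rceil.$$

For $t\le t_*$ we have $s_tp\le2$. A node therefore has at least $r$ neighbors in a given set of $\lceil s_t/2\rceil$ other nodes with probability at least $c_1(s_tp)^r$, where $c_1=e^{-4}(2r)^{-r}$. This follows from the probability of having exactly $r$ such neighbors.

*Growth.* Start with $Q_0=S$. Given $Q_t$ of size $s_t$, select $\lceil s_t/2\rceil$ of its nodes. For $t<t_*$, let $Q_{t+1}$ be the first $s_{t+1}$ nodes of $V_{t+1}$ that have at least $r$ selected neighbors.

Specify each selection by positions in the ordered set $Q_t$. There are at most $2^{s_0+\dots+s_t}\le4^{s_t}$ sequences of selections through stage $t$. For a fixed sequence, the edges examined at stage $t$ are independent of those examined earlier.

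For $t<t_*$, the number of eligible nodes is thus conditionally binomial, with mean at least
$$c_1N2^{-t-3}(s_tp)^r=\frac{c_1}{8}\,2^{-t}s_t(s_t/\tau)^f\ge\frac{c_1}{8}\,c_+^fs_t.$$
Choose $c_+$ so that this is at least $16s_t$. A binomial variable of mean $\mu$ is below $\mu/2$ with probability at most $e^{-\mu/8}$. Hence the probability that any sequence fails at a stage $t<t_*$ is at most
$$\sum_t4^{s_t}e^{-2s_t}=o(1).$$

At stage $t_*$ the mean is at least $c_1N/2$, and there are at most $4^{2/p}=e^{o(N)}$ sequences. With high probability, every sequence therefore ends with at least $c_1N/4$ eligible nodes.

*Echo sets.* Suppose an echo set $Y$, with associated set $B$, misses $S$. Color each node outside $Y$ according to whether it lies in $B$. Every node of $Y$ has at most $f$ neighbors of each color. So any node with $r$ neighbors of one color lies outside $Y$.

Select nodes of a single color at each stage. By induction, every $Q_t$ lies outside $Y$, as do the final eligible nodes. Thus $|\mathcal V\setminus Y|\ge c_1N/4$.

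Each node of $Y$ has at most $2f$ neighbors outside $Y$. For a fixed $Y$ with such a large complement, these events are independent, and each has probability at most $e^{-c_1Np/32}$ for large $N$. The probability that any such nonempty $Y$ exists is at most
$$\sum_{y\ge1}\big(Ne^{-c_1Np/32}\big)^y=o(1),$$
because $Np\gg\log N$. ∎
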